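# Memory-friendly Deterministic Incremental Gradient Beyond the Accelerated Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic incremental gradient methods suit data that do not fit in memory, but their known worst-case guarantees are no better than the $\sqrt\kappa$ passes of accelerated gradient descent, where $\kappa$ is the condition number. We break this barrier for regularized empirical risk minimization with linear predictors and arbitrary smooth convex losses. Our method reaches relative accuracy $\epsilon$ on $N$ samples in $\tilde{\mathcal O}((\kappa^{1/3}+\sqrt{\kappa/N})\log(1/\epsilon))$ read-only passes. It stores $\mathcal O(\log\kappa)$ vectors and nothing per sample. It reads long contiguous blocks according to one fixed schedule, which works for every dataset. For $N\ge\kappa^{1/3}$, the bound is optimal up to logarithms among deterministic incremental algorithms with any amount of memory. The optimal schedule comes from an existence proof. Explicit schedules attain the exponent $2/5$, and any exponent above $1/3$ when $N$ is a sufficiently large power of $\kappa$.

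## 1 Introduction

This paper studies regularized empirical risk minimization with linear predictors,

$$\min_{w\in\mathbb R^d}F(w)=\frac1N\sum_{j=1}^N\phi_j(a_j^\top w)+\frac\mu2\|w\|^2, \tag{1}$$

where $\|a_j\|\le1$ and each loss $\phi_j$ is convex and $L$-smooth. Examples include ridge regression, logistic regression and the squared-hinge SVM. We write $\kappa=L/\mu$ and call $N$ sample accesses a *pass*.

Stochastic methods such as SVRG [Johnson and Zhang, 2013] and Katyusha [Allen-Zhu, 2017] solve Problem (1) in few passes, but they access individual samples at random. [Xie et al., 2018] asked for a method that is deterministic, reads sequentially, and writes no table of past gradients. Their Snapshot-based Incremental Gradient (SIG) method, a cyclic form of SVRG, has these properties. They proved a bound of $\mathcal O(\kappa^2\log(1/\epsilon))$ passes and observed much faster convergence on Problem (1). For convex components, the exponent was later reduced to $3/2$ [Malinovsky et al., 2021]. Cyclic methods with per-sample storage attain exponent $1$ [Huang et al., 2021].

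None of these bounds improves on Accelerated Gradient Descent (AGD) [Nesterov, 1983], which is equally memory-friendly and has exponent $1/2$. For general finite sums, no deterministic improvement is possible [Agarwal and Bottou, 2015, Woodworth and Srebro, 2016]. The hard instances, however, are not of the form (1).

For linear predictors, exponent $1/3$ is known in two situations. If the losses are quadratic, Conjugate Gradient (CG) attains it in exact arithmetic, because the data Hessian has bounded trace [Axelsson and Lindskog, 1986]; see also [Liu et al., 2023]. For general losses, it corresponds to the bound of [Karmarkar et al., 2025, Theorem 1.5] for composite bilinear games. That method, which we call KOS, stores a low-rank model of the data, with up to order $\kappa^{1/3}$ vectors in both $\mathbb R^N$ and $\mathbb R^d$. We know of no earlier deterministic method that beats $\sqrt\kappa$ polynomially for general losses with polylogarithmically many vectors.

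Table 1: Worst-case guarantees on Problem (1) for $N\ge\kappa^{1/3}$. Pass counts omit logarithms.

| Algorithm | Katyusha | SIG | AGD | CG | KOS | **SIG-S** |
|---|---|---|---|---|---|---|
| Deterministic | No | Yes | Yes | Yes | Yes | **Yes** |
| Non-quadratic losses | Yes | Yes | Yes | No | Yes | **Yes** |
| Working memory | $d$ | $d$ | $d$ | $d$ | $(N+d)\kappa^{1/3}$ | $d\log\kappa$ |
| Passes | $1+\sqrt{\kappa/N}$ | $\kappa^{3/2}$ | $\kappa^{1/2}$ | $\kappa^{1/3}$ | $\kappa^{1/3}$ | $\kappa^{1/3}$ |

Our contributions are the following.

- We give a deterministic method, Scheduled SIG (SIG-S), that needs $\tilde{\mathcal O}(\kappa^{1/3}+\sqrt{\kappa/N})$ passes per halving of the error bound and stores $\mathcal O(\log\kappa)$ vectors. For $N\le\kappa^{1/3}$ it matches Katyusha up to logarithms, without randomness.
- We construct universal access schedules. A dataset chosen with full knowledge of the schedule can spoil some of its orders, but at most half of them.
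- We prove that every deterministic incremental algorithm needs $\Omega(\min\{N,\kappa^{1/3}\})$ passes. Thus, for $N\ge\kappa^{1/3}$, memory-friendliness costs only logarithmic factors.

## 2 Assumptions and Notations

**Assumption 1.** *Each $\phi_j$ is convex with an $L$-Lipschitz derivative, $\|a_j\|\le1$, and $\kappa=L/\mu\ge2$.*

After dividing $F$ by $L$, we take $L=1$ and $\mu=1/\kappa$.

**Assumption 2.** *For each required $\rho>0$, we can evaluate a $C^2$ function $\psi_j$, and its first two derivatives, such that*

$$\phi_j\le\psi_j\le\phi_j+\rho^2,\qquad 0\le\psi_j''\le1,\qquad \psi_j''(s)\le e^{|s-t|/\rho}\psi_j''(t). \tag{2}$$

Assumption 2 concerns scalar computation only, since such a function always exists. Take $\psi_j(s)=\frac1{2\rho}\int\phi_j(t)e^{-|s-t|/\rho}dt$. The kernel has mean zero and variance $2\rho^2$, which gives the first property. The other two hold because $\psi_j''$ is the convolution of $\phi_j''\in[0,1]$ with the kernel. The integral needs no access to the features, and it has a closed form for the squared hinge and Huber losses. One may take $\psi_j=\phi_j$ for the squared loss, and for the logistic loss when $\rho\le1$.

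We work in exact real arithmetic. We write $F^*=\min F$ and $\|s\|_M^2=s^\top Ms$. A scalar added to a matrix denotes that multiple of the identity. The notation $\tilde{\mathcal O}$ hides a fixed power of $\log\kappa$. Throughout, $n\ge512$ is a power of two, $J=1+\log_2n$, and $K=43$. For an integer $p\ge1$, $p^-$ denotes $p$ with its lowest nonzero binary digit cleared.

## 3 Preliminary

### 3.1 Variation of a Path

The dyadic subintervals of $\{0,\dots,n-1\}$ form a binary tree with $J$ levels. For a path $\xi=(\xi_0,\dots,\xi_{n-1})$ of scalars or vectors, define

$$V(\xi)=\min\Big\{\sum_I\|c_I\|^2:\ \xi_t=\sum_{I\ni t}c_I\text{ for all }t\Big\},$$

where $I$ ranges over the dyadic intervals. We call the $c_I$ *coefficients* of $\xi$. By Cauchy–Schwarz, $\|\xi_t\|^2\le JV(\xi)$.

### 3.2 Memory-Friendly Schedules

A *schedule of size $n$* is an array of minibatches $S_{p,t}\subseteq\{1,\dots,N\}$, $0\le p,t<n$, with $|S_{p,t}|\le2N/n$. Row $p$ lists the minibatches of one epoch.

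The curvature of the losses changes as the algorithm moves from row to row. We describe this by a *profile*, which is an array $\omega_{j,p}\in[0,1]$. Given a dataset and a profile, put

$$H_p=\frac1N\sum_j\omega_{j,p}^2a_ja_j^\top,\qquad B_{p,t}=\frac nN\sum_{j\in S_{p,t}}\omega_{j,p}^2a_ja_j^\top,\qquad Q=\frac1N\sum_jV(\omega_{j,\cdot}).$$

For a path $\xi$ in $\mathbb R^d$, let $\mathcal H_p(\xi)=\sum_t\xi_t^\top H_p\xi_t$ and $\mathcal B_p(\xi)=\sum_t\xi_t^\top B_{p,t}\xi_t$.

**Definition 1.** Row $p$ is *$\beta$-faithful* if every path $\xi$ satisfies

$$\mathcal B_p(\xi)\le K\big(\mathcal H_p(\xi)+\beta V(\xi)\big),\qquad \mathcal H_p(\xi)\le K\big(\mathcal B_p(\xi)+\beta V(\xi)\big). \tag{3}$$

A schedule has *defect* $b\ge1$ if, for every dimension, dataset and profile, at least $n/2$ rows are $b(1+Q)$-faithful.

Condition (3) replaces unbiased sampling. Since the definition covers all paths and profiles, it also covers those that the schedule itself generates.

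## 4 Scheduled Snapshot-based Incremental Gradient Algorithm

SIG-S runs in stages. A stage receives $w$ and $\Delta>0$ with $F(w)-F^*\le\Delta$, and returns a point with error at most $\Delta/2$. One can start with $\Delta_0=\|\nabla F(w_0)\|^2/(2\mu)$, or with $\Delta_0=F(w_0)$ for nonnegative losses.

Within a stage, set $\rho=\sqrt\Delta/2$ and

$$G(x)=\frac1N\sum_j\psi_j(a_j^\top x)+\frac\mu2\|x\|^2,\qquad H(x)=\frac1N\sum_j\psi_j''(a_j^\top x)a_ja_j^\top.$$

Algorithm 1 is an averaged minibatch SIG epoch on the quadratic $\frac12s^\top(H(x)+\mu+\lambda)s-g^\top s$, with snapshot $0$.

> **Algorithm 1: Epoch$(x,p,\lambda,g)$**
>
> 1. Set $\nu=\mu+\lambda$, $\eta=1/(n\nu)$ and $s_0=0$.
> 2. For $t=0,\dots,n-1$, set
> $$s_{t+1}=s_t-\eta\Big(\frac nN\sum_{j\in S_{p,t}}\psi_j''(a_j^\top x)(a_j^\top s_t)a_j+\nu s_t-g\Big).$$
> 3. Return $\bar s=\frac1n\sum_{t<n}s_t$.

For a schedule of defect $b$, let $\lambda_*=2^{23}bJ^2/n$. Let $P$ be the least multiple of $n$ with $P\ge2^7\sqrt{\kappa\lambda_*}$, and put

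$$\theta=\frac{128}P,\qquad\tau=\frac{\theta\Delta}8,\qquad r=\sqrt{\frac\tau{\lambda_*}},\qquad\gamma=\frac1{7\cdot350^3},\qquad T=\Big\lceil\frac{2450}\gamma\ln(100n)\Big\rceil.$$

Since $P\ge n$, we have $\theta\le1/4$ and $r\le\rho/15$. Let $m\ge0$ be the least integer with $2^m\lambda_*r\ge4\sqrt{\kappa\Delta}$, and set $\lambda_k=2^{m-k}\lambda_*$. We have not optimized the constants.

> **Algorithm 2: One stage of SIG-S**
>
> Set $x=z=x_0=w$. For $p=0,\dots,P-1$:
>
> 1. Set $y=(1-\theta)x+\theta z$ and $v=y$.
> 2. For $k=0,\dots,m$:
>    - If $k\ge1$, repeat $T$ times: $v\leftarrow v-\gamma\,\mathrm{Epoch}\big(x,\ p\bmod n,\ \lambda_k,\ \nabla G(v)+\lambda_k(v-y)\big)$.
>    - Set $g=\nabla G(v)$ and $\sigma=G(v)+g^\top(z-v)-G(x)+\Delta/4$.
>    - *Descent:* if $G(v)\le G(x)-\tau$, set $x\leftarrow v$ and go to step 3.
>    - *Cut:* if $\theta\sigma\ge r\|g\|>0$, set $z\leftarrow z-(r/\theta)g/\|g\|$ and go to step 3.
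> 3. Let $x'=x_{(p+1)^-}$. While $G(\frac{x+x'}2)<G(x)-\tau$, set $x\leftarrow\frac{x+x'}2$.
> 4. Set $x_{p+1}=x$.
>
> Return $x_P$.

An old iterate is needed later only if its index is obtained from the current index by clearing low binary digits. Hence $\mathcal O(\log P)$ stored vectors suffice.

Steps 1 and 2 draw on accelerated proximal, level and ball methods [Monteiro and Svaiter, 2013, Lan, 2015, Carmon et al., 2020]. The last condition in (2) is the Hessian stability used by [Bach, 2010]. Step 3 limits the change of curvature on every dyadic time scale. The idea of controlling movement relative to several earlier iterates comes from the prox multi-point method of [Karmarkar et al., 2026], where it keeps a stored model accurate. Here it keeps a fixed schedule faithful.

## 5 Convergence Analysis

The analysis rests on three lemmas. Define

$$D(x,y)=G(x)-G(y)-\nabla G(y)^\top(x-y),\qquad \Gamma(x,y)=\frac1N\sum_j\Big(\sqrt{\psi_j''(a_j^\top x)}-\sqrt{\psi_j''(a_j^\top y)}\Big)^2.$$

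**Lemma 1.** *For all $x,y$, we have $H(x)\preceq e^{\|x-y\|/\rho}H(y)$, $\ H(x)\preceq2H(y)+2\Gamma(x,y)$, and*

$$\Gamma(x,y)\le\frac6{\rho^2}\Big[G(x)+G(y)-2G\big(\tfrac{x+y}2\big)\Big]\le\frac6{\rho^2}D(x,y).$$

**Lemma 2.** *Suppose row $p$ is $\beta$-faithful, with $\beta\ge1$, for a profile with $\omega_{j,p}^2=\psi_j''(a_j^\top x)$. Let $\lambda\ge4K^2\beta J/n$ and $M=H(x)+\mu+\lambda$. Then, for every $g$, the output of Algorithm 1 satisfies*

$$g^\top\bar s\ge\tfrac1{350}\|g\|_{M^{-1}}^2,\qquad\|\bar s\|_M\le350\|g\|_{M^{-1}}.$$

**Lemma 3.** *There are data-independent schedules of size $n$ with the following defects.*

*(a) For $n\le N$, a schedule with $b=\mathcal O(J^5)$.*

*(b) For $n\le N$, an explicit schedule with $b=6J^{3/2}\sqrt n$.*

*(c) For fixed even $q\ge2$ and $n^q\le N$, an explicit schedule with $b=\mathcal O_q(J^3n^{6/q})$.*

*In (a) and (b), every minibatch is a contiguous block of samples.*

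Lemmas 1 and 2 are proved in Appendices A and B, and Lemma 3 in Section 6.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 2 with a schedule of defect $b$ returns $x_P$ with $F(x_P)-F^*\le\Delta/2$. It uses*

$$\mathcal O\Big(\big(n+J\sqrt{\kappa b/n}\big)\log^2(nb\kappa)\Big) \tag{4}$$

*passes. Consequently, for $\epsilon\le1/2$, a deterministic read-only algorithm storing $\mathcal O(\log\kappa)$ vectors reaches error $\epsilon\Delta_0$ on every instance of Problem (1) in $\log(1/\epsilon)$ times the following number of passes:*

*(a) $\tilde{\mathcal O}(\kappa^{1/3}+\sqrt{\kappa/N})$;*

*(b) $\tilde{\mathcal O}(\kappa^{2/5}+\kappa^{1/2}N^{-1/4})$, with an explicit schedule;*

*(c) $\tilde{\mathcal O}_q(\kappa^{1/3+1/q})$, with an explicit schedule, if $q$ is even and $N\ge\kappa^{q/3}$.*

**Remark 1.** A pass costs $\mathcal O(Nd)$ arithmetic operations and $\mathcal O(N)$ scalar loss evaluations. In case (a), an epoch reads at most $\kappa^{1/3}$ contiguous blocks, however large $N$ is. All other accesses are full sequential scans. The data are never reordered.

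**Remark 2.** Case (a) uses a read-only table of at most $\kappa^{2/3}$ block indices, which we count as part of the program. The table depends only on $n$, and one table serves all datasets, losses and dimensions. This differs from the sample reuse of [Jin et al., 2025], where the instance is fixed before the random draw. Cases (b) and (c) need no table.

*Proof.* Let $u$ minimize $G$. By (2), $G(w)-G(u)\le\Delta+\rho^2\le2\Delta$. The value $G(x)$ never increases, so $\|x-u\|^2\le4\kappa\Delta$ throughout. It suffices to prove $G(x_P)\le G(u)+\Delta/4$, because then

$$F(x_P)\le G(x_P)\le F^*+\rho^2+\Delta/4=F^*+\Delta/2.$$

Suppose instead that $G(x)>G(u)+\Delta/4$ throughout the stage. We count descents and cuts in two ways.

**Step 1: there are at most $3P/8$ descents and cuts.** Every descent or midpoint move lowers $G$ by at least $\tau$. Together they number at most $2\Delta/\tau=P/8$.

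At a cut, convexity gives $G(v)+g^\top(u-v)\le G(u)<G(x)-\Delta/4$. Hence $g^\top(z-u)\ge\sigma\ge(r/\theta)\|g\|$, and the cut lowers $\|z-u\|^2$ by at least $r^2/\theta^2$. Thus $\|z-u\|^2\le4\kappa\Delta$ throughout, and the number of cuts is at most

$$4\kappa\Delta\theta^2/r^2=2^{12}\kappa\lambda_*/P\le P/4.$$

**Step 2: at least $P/2$ iterations use a faithful row.** Lemma 1 and the exit condition of the midpoint loop give

$$\Gamma(x_p,x_{p^-})\le\frac{24}\Delta\big(G(x_{p^-})-G(x_p)+2\tau\big). \tag{5}$$

Consider $n$ consecutive iterations starting at a multiple of $n$. Relabel them $0,\dots,n-1$, which preserves the map $p\mapsto p^-$ for $1\le p<n$. Define the profile $\omega_{j,p}=\sqrt{\psi_j''(a_j^\top x_p)}$.

Assign $\omega_{j,0}$ to the root interval and $\omega_{j,p}-\omega_{j,p^-}$ to the dyadic interval $[p,2p-p^-)$. These are coefficients of $\omega_{j,\cdot}$, since their sum at $t$ telescopes along $t,t^-,(t^-)^-,\dots,0$. Therefore $Q\le1+\sum_{p=1}^{n-1}\Gamma(x_p,x_{p^-})$.

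For each of the $J-1$ values of $p-p^-$, the intervals $[p^-,p)$ are disjoint. So (5) and the monotonicity of $G(x_p)$ yield

$$Q\le1+(J-1)\frac{24}\Delta(2\Delta+2\tau n)\le1+816(J-1).$$

By Definition 1, at least half of these iterations use a row that is $\beta$-faithful with $\beta=816bJ$. Since $\lambda_*\ge4K^2\beta J/n$, Lemma 2 applies to every epoch in those iterations.

**Step 3: a faithful iteration makes a descent or a cut.** Suppose it makes neither. Let $v_k$ be the point tested at level $k$. We prove by induction that

$$\|\nabla G(v_k)+\lambda_k(v_k-y)\|\le\lambda_kr. \tag{6}$$

For $k=0$ we have $v_0=y$ and $\|\nabla G(y)\|\le2\|y-u\|\le4\sqrt{\kappa\Delta}\le\lambda_0r$.

Assume (6), and let $g=\nabla G(v_k)$. Substituting $\theta z=y-(1-\theta)x$ gives

$$\theta\sigma=G(v_k)-G(x)+g^\top(y-v_k)+(1-\theta)D(x,v_k)+2\tau.$$

There is no descent, so $G(v_k)-G(x)>-\tau$. In particular $v_k\ne u$, so $g\ne0$. There is no cut, so $\theta\sigma<r\|g\|$. Also, (6) gives $g^\top(y-v_k)\ge\|g\|^2/\lambda_k-r\|g\|$. Combining these facts,

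$$\tau+\tfrac12D(x,v_k)<2r\|g\|-\|g\|^2/\lambda_k\le\lambda_kr^2. \tag{7}$$

For $k=m$, this contradicts $\lambda_mr^2=\tau$. It remains to derive (6) at level $k+1$ when $k<m$.

Put $\lambda=\lambda_k/2$, $\ \Phi(v)=G(v)+\frac\lambda2\|v-y\|^2$, and $M=H(x)+\mu+\lambda$. From (7) and (6) we get $\|g\|\le4\lambda r$ and $\|v_k-y\|\le3r$, so $\|\nabla\Phi(v_k)\|\le7\lambda r$. By strong convexity, $\Phi(v_k)-\min\Phi\le25\lambda r^2$, and the set $\Omega=\{v:\Phi(v)\le\Phi(v_k)\}$ lies within distance $14r<\rho$ of $v_k$.

Lemma 1 and (7) give $\Gamma(x,v_k)\le24\lambda r^2/\rho^2\le\lambda$. For $\|v-v_k\|\le\rho$, Lemma 1 then gives $H(v)\preceq2e(H(x)+\lambda)$ and $H(x)\preceq2eH(v)+2\lambda$. On this ball,

$$M/7\preceq\nabla^2\Phi(v)\preceq7M. \tag{8}$$

Take $v\in\Omega$, let $R=\|\nabla\Phi(v)\|_{M^{-1}}^2$, and let $\bar s$ be the epoch output for $\nabla\Phi(v)$. For $0\le\gamma'\le\gamma$, as long as the segment from $v$ to $v-\gamma'\bar s$ stays in the ball, Lemma 2 and (8) give

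$$\Phi(v-\gamma'\bar s)\le\Phi(v)-\frac{\gamma'R}{350}+\frac72\gamma'^2\,350^2R\le\Phi(v)-\frac{\gamma'R}{700}.$$

A first point of the segment on the boundary of the ball would therefore belong to $\Omega$, which is impossible. So the bound holds at $\gamma'=\gamma$, and the next iterate lies in $\Omega$.

The lower bound in (8) gives $\Phi(v)-\min\Phi\le\frac72R$. Each update thus multiplies the gap by at most $1-\gamma/2450$. Since $\Phi$ is $(2+\lambda)$-smooth and $2+\lambda\le2n\lambda$,

$$\|\nabla\Phi(v_{k+1})\|^2\le2(2+\lambda)\frac{25\lambda r^2}{100n}\le\lambda^2r^2.$$

This completes the induction and Step 3.

Steps 2 and 3 give at least $P/2$ descents and cuts, contradicting Step 1. The error bound follows.

**Cost.** Each epoch costs at most two passes, and each evaluation of $G$ or $\nabla G$ costs one. There are at most $9P/8$ midpoint tests. The total is $\mathcal O(P(m+1)T)$ passes, which is (4).

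For cases (a), (b) and (c), apply Lemma 3 with $n$ the largest power of two not exceeding $\min\{N,\kappa^{1/3}\}$, $\min\{N,\kappa^{2/5}\}$ and $\kappa^{1/3}$, respectively. Run $\lceil\log_2(1/\epsilon)\rceil$ stages. If this choice gives $n<512$, then $N$ or $\kappa$ is bounded by an absolute constant, and AGD already meets the stated bound. □

## 6 Construction of the Schedules

We now prove Lemma 3. For parts (a) and (c), we show that any paths $\xi_p=(\xi_{p,t})_t$ with $V(\xi_p)\le1$ satisfy

$$\sum_p\mathcal B_p(\xi_p)\le K\sum_p\mathcal H_p(\xi_p)+nb(1+Q), \tag{9}$$

and the same inequality with $\mathcal B$ and $\mathcal H$ exchanged.

This suffices. For every row that violates the first inequality in (3) with $\beta=b(1+Q)$, choose a violating path scaled to $V=1$. Choose the zero path for the other rows. Then (9) shows that at most $n/K$ rows violate that inequality. The second inequality is treated in the same way.

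### 6.1 The Optimal Schedule

Split the samples into contiguous blocks $C_0,\dots,C_{n-1}$ of size at most $2N/n$. Let $S_{p,t}=C_{i_{p,t}}$, with the indices $i_{p,t}$ independent and uniform. We show that, with probability at least $1-6Je^{-n}$, this table works for all instances simultaneously. The argument is a union bound over level sets, as in restricted isometry proofs [Haviv and Regev, 2016], combined with sign sketches [Charikar, 2002].

First consider one sample per block. Call an array *admissible* if it has the form

$$X(i,p,t)=\omega_{i,p}\,\alpha_i^\top\xi_{p,t},\qquad\|\alpha_i\|=1,\quad\omega_{i,p}\in[0,1],\quad V(\xi_p)\le1,$$

in some dimension. Then $|X|\le\sqrt J$. Put $Q'=\frac1n\sum_iV(\omega_{i,\cdot})$. Let $s$ range over the powers of two in $[1/n,\sqrt J]$, of which there are at most $2J$.

**Encoding.** We claim that for each $s$ there is a fixed decoder with the following property. Every admissible $X$ has a binary description of length

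$$\ell_s=\mathcal O\big(J^4n(1+Q')/s^2\big) \tag{10}$$

from which the decoder recovers every entry within $s/2$.

Put $\delta=s/(6J^{3/2})$. Round the optimal coefficients of each $\omega_{i,\cdot}$ toward zero to multiples of $\delta$. At most $nQ'/\delta^2$ remain nonzero. Each has magnitude at most $\sqrt n$, so its position and value take $\mathcal O(J)$ bits. Summing them and clipping to $[0,1]$ recovers every $\omega_{i,p}$ within $J\delta$.

Next, discard the optimal coefficients of the paths $\xi_p$ that have norm below $\delta$. At most $n/\delta^2$ remain. Let $g_1,g_2,\dots$ be independent standard Gaussian vectors, and let $C$ be a large constant. For each remaining coefficient $c$, record:

- its position, and its norm to accuracy $\delta$;
- the integer $k(c)=\lceil CJ\|c\|^2/\delta^2\rceil$;
- the signs of $g_l^\top c$ for $l\le k(c)$.

For each $i$, also record the signs of $g_l^\top\alpha_i$ for $l\le\lceil CJ/\delta^2\rceil$.

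The signs for $\alpha_i$ and $c$ disagree with probability equal to their angle divided by $\pi$. By Hoeffding's inequality, the first $k(c)$ signs determine this angle within $\delta/\|c\|$, except with probability $2e^{-2CJ/\pi^2}$. There are at most $2n^3$ pairs, so some choice of the $g_l$ works for all of them. The decoder only compares signs and does not need the $g_l$.

Each $\alpha_i^\top c$ is now known within $2\delta$, with discarded coefficients estimated by zero. So each $\alpha_i^\top\xi_{p,t}$ is known within $2J\delta$. The error in $X$ is at most $J^{3/2}\delta+2J\delta\le s/2$. The description has $\mathcal O(Jn(1+Q')/\delta^2)$ bits, which proves (10).

**Union bound.** For an array $f$, let

$$\hat E[f]=\sum_{p,t}f(i_{p,t},p,t),\qquad \bar E[f]=\frac1n\sum_{i,p,t}f(i,p,t).$$

Fix $s$ and a string of length $\ell$. Let $U$ be the set of entries whose decoded magnitude is at least $3s/2$. Then $\hat E[1_U]$ is a sum of independent Bernoulli variables with mean $\bar E[1_U]$. The bounds $\mathbb E\exp(\pm\hat E[1_U])\le\exp((e^{\pm1}-1)\bar E[1_U])$ give

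$$\hat E[1_U]\le2\bar E[1_U]+2(2\ell+n),\qquad\bar E[1_U]\le2\hat E[1_U]+2(2\ell+n), \tag{11}$$

except with probability $2e^{-2\ell-n}$. Summing over all strings and all $s$ gives failure probability at most $6Je^{-n}<1$. Fix a table for which (11) always holds.

For an admissible $X$, let $U_s$ be the set obtained from its description at scale $s$. Then $\{|X|\ge2s\}\subseteq U_s\subseteq\{|X|\ge s\}$. Hence $Y=\sum_ss^21_{U_s}$ satisfies

$$Y\le\tfrac43X^2,\qquad X^2\le16Y+4/n^2.$$

Applying (11) and (10),

$$\hat E[X^2]\le\tfrac{128}3\bar E[X^2]+32\sum_ss^2(2\ell_s+n)+4\le K\bar E[X^2]+\mathcal O\big(J^5n(1+Q')\big). \tag{12}$$

The same bound holds with $\hat E$ and $\bar E$ exchanged.

**General blocks.** Fix a dataset, a profile and the paths. From each block $C_i$, select at most one sample, each with probability $n/(2N)$. If $j$ is selected and $a_j\ne0$, use $\alpha_i=a_j/\|a_j\|$ with weights $\|a_j\|\omega_{j,p}$. Otherwise use zero weights. The resulting array is admissible, and over this selection

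$$2\,\mathbb E\hat E[X^2]=\sum_p\mathcal B_p(\xi_p),\qquad2\,\mathbb E\bar E[X^2]=\sum_p\mathcal H_p(\xi_p),\qquad\mathbb EQ'\le Q/2.$$

Taking expectations in (12) and its reverse proves (9) and its reverse with $b=\mathcal O(J^5)$. □

### 6.2 The Multiplication Table

Use the same blocks. Identify $\{0,\dots,n-1\}$ with the field $\mathbb F_n$ so that addition is bitwise XOR, and set $S_{p,t}=C_{p\cdot t}$.

For matrices $Z_0,\dots,Z_{n-1}$ with sum zero, let $W_p(Z)=\sum_I\|\sum_{t\in I}Z_{p\cdot t}\|_F^2$. The dyadic intervals of one level are the cosets of an additive subgroup $A$. For $p\ne0$, that level contributes $\sum_i\sum_{h\in A}\langle Z_i,Z_{i+p\cdot h}\rangle$. When $h\ne0$, the average of $Z_{i+p\cdot h}$ over $p\ne0$ is $-Z_i/(n-1)$. Therefore

$$\operatorname*{avg}_{p\ne0}W_p(Z)\le J\sum_i\|Z_i\|_F^2. \tag{13}$$

We also need $V(\omega_{j,\cdot}^2)\le4V(\omega_{j,\cdot})$. To see this, form the partial sums of the optimal coefficients from the root down. Clip them to $[0,1]$ and square them, which is a $2$-Lipschitz map fixing $0$. Differences along the tree then give coefficients $c_{j,I}$ of $\omega_{j,\cdot}^2$ with the required norm.

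Let $Z_i^I$ be the matrix $\frac nN\sum_{j\in C_i}c_{j,I}a_ja_j^\top$ minus its mean over $i$. By Cauchy–Schwarz, $\sum_{I,i}\|Z_i^I\|_F^2\le8nQ$. Put $Z^{(p)}=\sum_{I\ni p}Z^I$, so that $B_{p,t}-H_p=Z^{(p)}_{p\cdot t}$.

Since $W_p(Z^{(p)})\le J\sum_IW_p(Z^I)$, inequality (13) bounds its average over $p\ne0$ by $8J^2nQ$. By Markov's inequality, at least $\frac34(n-1)\ge n/2$ rows have $W_p(Z^{(p)})\le32J^2nQ$.

Take such a row and a path $\xi$ with optimal coefficients $c_I$. Let $u_I=\sum_{I'\supseteq I}c_{I'}$ and $u'_I=u_I-c_I$. Then $\xi_t\xi_t^\top=\sum_{I\ni t}(u_Iu_I^\top-u_I'u_I'^\top)$, and each summand has Frobenius norm at most $2\|c_I\|\sqrt{JV(\xi)}$. Cauchy–Schwarz gives

$$|\mathcal B_p(\xi)-\mathcal H_p(\xi)|\le2\sqrt{J\,W_p(Z^{(p)})}\,V(\xi)\le6J^{3/2}\sqrt n\,(1+Q)V(\xi).$$

This proves part (b). □

### 6.3 Polynomial Schedules

Split the samples into $n^q$ blocks of size at most $2N/n^q$, indexed by the polynomials $f$ of degree below $q$ over $\mathbb F_n$. Let $S_{p,t}$ be the union of the blocks with $f(p)=t$. For uniform $f$, the values $f(p)$ are uniform and $q$-wise independent. We use trace moments, as in bounded-independence sparsification [Doron et al., 2020].

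Fix paths with $V(\xi_p)\le1$. Let $\chi_p$ be the indicator vector of the dyadic intervals containing $p$, and let $c_j$ be the optimal coefficient vector of $\omega_{j,\cdot}$. Set

$$\zeta_{p,t}=\chi_p\otimes\xi_{p,t},\quad\alpha_j=c_j\otimes a_j,\quad Y_f=\sum_p\zeta_{p,f(p)}\zeta_{p,f(p)}^\top,\quad\bar Y=\mathbb E_fY_f.$$

Then $\|\zeta_{p,t}\|\le J$, $\ \|\alpha_j\|^2\le V(\omega_{j,\cdot})$, and $\alpha_j^\top\zeta_{p,t}=\omega_{j,p}a_j^\top\xi_{p,t}$. If $f_j$ indexes the block of sample $j$, then

$$\sum_p\mathcal B_p(\xi_p)=\frac nN\sum_j\alpha_j^\top Y_{f_j}\alpha_j,\qquad\sum_p\mathcal H_p(\xi_p)=\frac nN\sum_j\alpha_j^\top\bar Y\alpha_j. \tag{14}$$

For $h\ge J^3$, let $Z_f=(\bar Y+h)^{-1/2}(Y_f-\bar Y)(\bar Y+h)^{-1/2}$. This is a sum of centered symmetric matrices supported on a space of dimension at most $n^2$. Each summand has norm at most $\delta=J^2/h$, and the sum of their second moments also has norm at most $\delta$.

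If the summands were fully independent, the matrix Bernstein inequality [Tropp, 2012] would give

$$\Pr(\|Z\|\ge s)\le2n^2\exp\Big(-\frac{s^2}{2\delta+2\delta s/3}\Big).$$

Integrating gives $\mathbb E\operatorname{tr}Z^q\le n^2(C_q\delta J)^{q/2}$ for a constant $C_q\ge1$. This moment is the same under $q$-wise independence. With $h=4C_qJ^3n^{6/q}$, Markov's inequality shows that $\|Z_f\|\le1/2$ for all but a $1/n$ fraction of the blocks.

When $\|Z_f\|\le1/2$, we have $Y_f\preceq2\bar Y+h$ and $\bar Y\preceq2Y_f+h$. The other blocks contain at most $2N/n$ samples, and both quadratic forms in (14) are at most $nJ$ for each sample. Thus (9) and its reverse hold with $b=h+2J$. This proves part (c). □

## 7 Lower Bound

Consider ridge regression, with $\phi_j(s)=\frac12(s-y_j)^2$. We give the algorithm all labels $y_j$ and all products $y_ja_j$ for free. An *incremental query* $(j,w)$ returns $a_j^\top w$ and $(a_j^\top w)a_j$. One query yields a component's value, gradient, proximal point or Hessian-vector product, so SIG-S belongs to this model. The algorithm may be adaptive and may use unlimited memory and precomputed tables.

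The proof adapts the resisting oracle of [Woodworth and Srebro, 2016] to rank-one components. Related bounds for full matrix-vector queries appear in [Liu et al., 2023, Kornowski and Shamir, 2025].

**Theorem 2.** *Let $N\ge8$, $\kappa\ge192$, $k=\lfloor\min\{N/8,(\kappa/192)^{1/3}\}\rfloor$ and $d\ge kN$. For every deterministic algorithm making at most $k\lfloor N/2\rfloor$ incremental queries, there is a ridge regression instance on which its output $\hat w$ satisfies $F(\hat w)-F^*\ge F(0)/4>0$.*

*Proof.* Let $h=\lfloor N/(4k)\rfloor\ge N/(8k)$. Choose a unit vector $u_1$. Give the first $h$ samples the feature $u_1/\sqrt k$ and the label $1/\sqrt k$. All other labels are zero, and their features are initially unassigned. Queries to unassigned samples are answered with zero.

Divide the queries into $k$ rounds of $\lfloor N/2\rfloor$. After round $l$, choose a unit vector $u_{l+1}$ orthogonal to $u_1,\dots,u_l$ and to all query vectors so far. For $l=k$, make it orthogonal to $\hat w$ too. Assign the feature $(u_l-u_{l+1})/\sqrt2$ to $h$ unassigned samples that were not queried in round $l$. At least $N/2-kh\ge h$ such samples exist.

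All earlier queries to these samples precede round $l$, so they are orthogonal to $u_l$ and $u_{l+1}$. The earlier answers therefore remain correct. At the end, give the remaining samples zero features.

With $w_l=u_l^\top w$, the objective is

$$F(w)=\frac h{2N}\Big[\frac{(w_1-1)^2}k+\frac12\sum_{l=1}^k(w_l-w_{l+1})^2\Big]+\frac\mu2\|w\|^2.$$

Here $F(0)=h/(2Nk)\ge1/(16k^2)$. Since $\hat w_{k+1}=0$, Cauchy–Schwarz shows that the bracket at $\hat w$ is at least $1/(3k)$. Hence $F(\hat w)\ge F(0)/3$. On the other hand,

$$F^*\le F(u_1+\dots+u_{k+1})\le\mu k\le\frac1{192k^2}\le\frac{F(0)}{12}.$$

Subtracting proves the claim. □

## 8 Discussion

For $N\ge\kappa^{1/3}$, Theorems 1 and 2 show that a memory-friendly method attains the optimal deterministic complexity $\tilde\Theta(N\kappa^{1/3})$ of Problem (1) at constant relative accuracy. It needs only block-sequential reads and logarithmically many vectors. The stored low-rank model of earlier work is replaced by a fixed sequence of block orders.

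The result has limits. It needs convex losses with linear predictors, whereas the analysis of [Xie et al., 2018] allows general nonconvex components. The constants are large, and we make no empirical claim. Two questions remain open: whether an explicit schedule has polylogarithmic defect for every $n\le N$, and whether $\mathcal O(1)$ stored vectors suffice.

## Appendix A Proof of Lemma 1

The first matrix inequality follows from (2) and $\|a_j\|\le1$. The second follows by applying $\omega^2\le2\omega'^2+2(\omega-\omega')^2$ to each sample.

For the bound on $\Gamma$, fix $\psi=\psi_j$ and $s<t$. Let $h=\max\{\psi''(s),\psi''(t)\}$ and $\ell=\min\{(t-s)/2,\rho\}$. By (2), $\psi''\ge h/e$ within distance $\ell$ of the endpoint attaining $h$. Hence

$$\psi(s)+\psi(t)-2\psi\big(\tfrac{s+t}2\big)=\int_s^t\min\{v-s,t-v\}\psi''(v)\,dv\ge\frac{h\ell^2}{2e}.$$

Again by (2),

$$\big|\sqrt{\psi''(s)}-\sqrt{\psi''(t)}\big|\le\sqrt h\,\big(1-e^{-(t-s)/(2\rho)}\big)\le\sqrt h\,\ell/\rho.$$

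Square this inequality, use $2e\le6$, and average over $j$. The regularizer contributes a nonnegative midpoint gap, so the first bound on $\Gamma$ follows. The second follows from $2G(\frac{x+y}2)\ge2G(y)+\nabla G(y)^\top(x-y)$. □

## Appendix B Proof of Lemma 2

The output is linear in $g$, so assume $\|g\|_{M^{-1}}=1$. Put

$$M_t=B_{p,t}+\nu,\qquad h_t=M_ts_t-g,\qquad\mathcal E=\sum_{t<n}\|s_t\|_{M_t}^2,\qquad\mathcal S=\sum_{t<n}\|s_t\|_M^2.$$

Then $s_{t+1}=s_t-\eta h_t$. Since $K\ge1$, both inequalities in (3) remain true with $M_t$ and $M$ in place of $B_{p,t}$ and $H_p$. The hypothesis gives $\eta\beta J\le1/(4K^2)$, and therefore $\eta(2+\nu)=2\eta+1/n\le1/348$.

Since $M_t,M\preceq2+\nu$, we have $\|h_t\|^2\le2(2+\nu)(\|s_t\|_{M_t}^2+1)$. Expanding $\|s_{t+1}-c\|^2$ and summing gives, for every vector $c$,

$$\sum_th_t^\top(s_t-c)\le\frac{\|c\|^2}{2\eta}+\frac{\mathcal E+n}{348}. \tag{15}$$

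**Correlation with $g$.** Take $c=\alpha M^{-1}g$ with $\alpha=1/(2K+1)=1/87$. Then $\beta\|c\|^2\le\|c\|^2/\eta\le n\alpha^2$. The constant path $c$ has $V\le\|c\|^2$, so (3) gives $\sum_t\|c\|_{M_t}^2\le2Kn\alpha^2$. Moreover,

$$h_t^\top(s_t-c)\ge\tfrac12\|s_t\|_{M_t}^2-\tfrac12\|c\|_{M_t}^2-g^\top s_t+\alpha.$$

Substituting in (15),

$$g^\top\bar s\ge\alpha-(K+\tfrac12)\alpha^2-\tfrac1{348}=\tfrac1{348}.$$

**Size of the output.** We have $g^\top\bar s\le\|\bar s\|_M\le\sqrt{\mathcal S/n}$. So (15) with $c=0$ gives

$$\mathcal E\le2\sqrt{n\mathcal S}+n. \tag{16}$$

We next bound the variation of the path $s=(s_t)_{t<n}$ through its Haar coefficients. For the root, let $c_I=\bar s$. For any other interval, let $c_I$ be the mean of $s$ on $I$ minus its mean on the parent of $I$.

Let $\xi^k$ be the path equal to $c_I$ on each interval $I$ of level $k$. Put $V_k=\sum_{I\text{ of level }k}\|c_I\|^2$ and $\mathcal S_k=\sum_t\|\xi_t^k\|_M^2$. Then $V(\xi^k)\le V_k$ and $V(s)\le\sum_kV_k$. By orthogonality, $\sum_k\mathcal S_k=\mathcal S$.

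Let $I'$ and $I''$ be the left and right children of $I$. The mean on $I''$ minus the mean on $I'$ equals $2c_{I''}=-2c_{I'}$. By the update rule, it also equals $-\eta\sum_{t\in I}\varpi_th_t$ for some $\varpi_t\in[0,1]$. Taking the inner product with $c_{I''}$ gives

$$\|c_{I'}\|^2+\|c_{I''}\|^2\le\eta\sum_{t\in I}|h_t^\top c_{I''}|.$$

Since $s_0=0$, the same argument gives $\|\bar s\|^2\le\eta\sum_t|h_t^\top\bar s|$. Thus, at every level,

$$V_k\le\eta\sum_t|h_t^\top\xi_t^k|\le\frac\eta2\Big(\mathcal E+\sum_t\|\xi_t^k\|_{M_t}^2+n+\mathcal S_k\Big)\le\frac\eta2\big(\mathcal E+n+2K\mathcal S_k+K\beta V_k\big),$$

where the last step uses (3). Since $\eta K\beta\le1$, we can absorb $V_k$ on the left. Summing over the levels gives $V(s)\le\eta\big(J(\mathcal E+n)+2K\mathcal S\big)$.

The second inequality in (3) now yields

$$\mathcal S\le K\mathcal E+K\beta V(s)\le2K(\mathcal E+n)+\mathcal S/2.$$

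With (16), this gives $\mathcal S\le8K(\sqrt{n\mathcal S}+n)$. Hence $\|\bar s\|_M\le\sqrt{\mathcal S/n}\le8K+1\le350$. □
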